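# The Limits of Persuasion Through Partition Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sender who may ask $K$ adaptive questions about a receiver's type before persuading him to take a binary action. The $T$ types are ordered and affiliated with the state, and the questions come from an explicit list of partitions of the types. Harris, Immorlica, Lucier and Slivkins solved this problem for threshold questions and proved it NP-hard in general. They asked whether interval queries, or partitions into few sets, escape this hardness. We show that neither does, and we determine how well the general problem can be approximated. Quasi-polynomial time suffices for the ratio $T^{O(1/\log\log T)}$. Under the Exponential Time Hypothesis it does not suffice for $T^{o(1/\log\log T)}$, even with two states and yes/no questions about unions of two intervals. Asking nothing loses at most $1/e$ additively, and every smaller constant is NP-hard to guarantee. Questions about a single interval admit an additive polynomial-time approximation scheme, but no fully polynomial one unless P = NP.

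## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a way of disclosing information in order to influence a receiver's action. Her best policy depends on the receiver's beliefs and preferences, which she may know only in distribution. Harris et al. (2023) let her first consult an oracle a limited number of times. She must then decide what to ask.

Their main oracle simulates the receiver's response to a message. With binary actions and ordered types, each simulation compares the type with a threshold, and dynamic programming finds an optimal querying policy in polynomial time. Other sources of information are less orderly. A survey or a customer database offers a fixed list of questions, and the types who answer "yes" need not be the highest ones. Harris et al. model such a source as a *partition oracle* and prove that exact optimization is NP-complete. Their reduction uses questions with many possible answers and gives no quantitative inapproximability bound. They leave open whether interval queries, or partitions into few sets, are tractable.

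**Our model and results.** We consider binary actions, $T$ ordered types affiliated with the state, and a list of allowed queries given as part of an input of length $N$. Our lower bounds hold with two states, linear utilities, and a type that is independent of the state.

1. **Approximation ratio** (Theorems 3.1 and 3.5). For any list of partitions and any $b\ge2$, the ratio $T^{1/\log b}$ is achievable in time $N^{O(b\log T)}$. Under the Exponential Time Hypothesis (ETH), the exponent $1/\log b$ is optimal up to a constant factor for all regularly growing $b$ between $\log T$ and $T^{o(1)}$. This holds even if each query asks whether the type lies in a union of two intervals. In particular, the threshold for quasi-polynomial time is $T^{\Theta(1/\log\log T)}$.

2. **Additive error** (Theorem 3.6). A sender who ignores the oracle loses at most $1/e$. Guaranteeing a loss of $1/e-\epsilon$ is NP-hard, even for yes/no questions about unions of $O(1/\epsilon)$ intervals.

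3. **Single intervals** (Theorems 4.1 and 4.3). Questions about one interval already make the problem strongly NP-hard, but they admit an additive polynomial-time approximation scheme (PTAS). With two intervals, no such scheme exists unless P = NP (Proposition 4.4).

The first two lower bounds come from one construction. The type contains a long word, and the queries let the sender read it one letter at a time. Reading a letter quickly requires solving a covering problem. A small slowdown per letter then becomes an exponential loss in the number of types that she can distinguish within her budget. The matching algorithm tries every query that splits the remaining types fairly evenly, and only one of the other queries.

### 1.1 Additional Related Work

**Persuasion and pricing.** The closest result is Theorem 4.2 of Harris et al. (2023), discussed above. We know of no approximation guarantee for their partition problem. Li and Lin (2025) study regret when the sender learns a receiver's prior from his actions. Our hard instances belong to the linear model of Kolotilin et al. (2017) and are equivalent to posted pricing. The loss of $1/e$ without information is familiar from robust pricing (Bergemann and Schlag, 2008) and robust persuasion (Babichenko et al., 2022). Our contribution there is that no efficient use of the oracle improves this guarantee.

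**Decision trees.** The classical problem is to identify an object with few tests (Hyafil and Rivest, 1976). Chakaravarthy et al. (2011) derive lower bounds for it from min-sum set cover (Feige et al., 2004), and we use a gap in average covering time for the same purpose. Li, Liang and Mussmann (2020) separate balanced from imbalanced splits and combine greedy choice with exhaustive search. Our algorithm uses both ideas, together with recursive greedy selection in the spirit of Chekuri and Pál (2005). Gap amplification by composition is also standard for decision trees (e.g., Sieling, 2008). These decision-tree results concern the cost of a tree that must finish its task. We fix the depth and approximate the value of the leaves.

Searching a tree with edge queries is a case of interval queries in which no two intervals cross. Its worst-case version is polynomial (Lam and Yue, 2001), and its average-case version is NP-hard (Cicalese et al., 2011). Theorem 4.1 shows that general intervals make the worst-case version NP-hard too.

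**Littlestone dimension.** A theorem of Manurangsi (2023) implies a lower bound for arbitrary yes/no queries against polynomial time (Remark 3.7). That route gives no lower bound against all quasi-polynomial algorithms, because the dimension is computable in quasi-polynomial time.

## 2 Setting and Background

The state $\omega$ lies in a finite set $\Omega\subseteq[0,1]$. The receiver's type $s$ lies in $\mathcal T=\{1,\dots,T\}$ and has distribution $\mathcal P$. Given $s$, the state has distribution $p_s$, with full support. The receiver either *accepts* or *rejects*. Acceptance gives him $u(\omega,s)$ and gives the sender $1$. Rejection gives both $0$. He accepts when indifferent. All data are rational, and $\log$ has base two.

**Assumption 2.1.** The utility $u$ is nondecreasing in both arguments. The prior is *affiliated*: for $s<s'$, the ratio $p_{s'}(\omega)/p_s(\omega)$ is nondecreasing in $\omega$.

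Harris et al. instead assume that $p_{s'}-p_s$ is nondecreasing, but the ratio condition is the one that orders behavior. For example, take $p_1=(0.4,0.1,0.5)$, $p_2=(0.3,0.15,0.55)$ and $u=(-5,-5,1)$. Only the lower type accepts a message sent exactly in the two higher states. Our hard instances satisfy both conditions.

**Querying the oracle.** The input includes a budget $K$ and a list $\mathcal Q$ of partitions of $\mathcal T$. A query from $\mathcal Q$ returns the part containing the true type. We identify a yes/no query with its set of "yes" types. It is a *$d$-interval query* if this set is a union of at most $d$ intervals of $\mathcal T$.

A *querying policy* is a decision tree of depth at most $K$. Its *cells* are the nonempty sets of types that produce the same history. After querying, the sender commits to a randomized *messaging policy* $\sigma$ from states to messages. The receiver sees $\sigma$ and the message, and best-responds.

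**Notation.** Let $f_\sigma(s)$ be the probability that type $s$ accepts under $\sigma$. Define

$$v(s)=\max_\sigma f_\sigma(s),\qquad V(S)=\max_\sigma\sum_{s\in S}\mathcal P(s)f_\sigma(s).$$

Let $\mathrm{OPT}(S,r)$ be the maximum of $\sum_C V(C\cap S)$ over querying policies of depth at most $r$, where $C$ ranges over the cells. The sender's optimal payoff is $\mathrm{OPT}=\mathrm{OPT}(\mathcal T,K)$. It is at most the full-information payoff $\mathrm{FULL}=\sum_s\mathcal P(s)v(s)$.

Both $V$ and $\mathrm{OPT}(\cdot,r)$ are maxima of nonnegative additive set functions. They are therefore monotone and subadditive.

An algorithm has *ratio* $\alpha$ if its policies earn at least $\mathrm{OPT}/\alpha$. It has *error* $\epsilon$ if they earn at least $\mathrm{OPT}-\epsilon$. We use ETH in the form that 3SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm.

### 2.1 Preliminaries

The next two lemmas are proved in Appendix A. Parts (a) and (b) of the first correspond to Lemma 2.6 and Proposition 3.1 of Harris et al.

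**Lemma 2.2.** *Under Assumption 2.1, the following hold.*

*(a) A message accepted by one type is accepted by all higher types.*

*(b) Consider nonnegative vectors $y_1,\dots,y_T\in\mathbb R^\Omega$ satisfying*

$$\sum_s y_s(\omega)\le1\ \text{ for all }\omega,\qquad \sum_\omega p_s(\omega)u(\omega,s)y_s(\omega)\ge0\ \text{ for all }s,\tag{1}$$

*and put $x_s=y_1+\dots+y_s$. Every $\sigma$ gives a solution with $f_\sigma(s)=p_s\cdot x_s$ for all $s$. Every solution gives a $\sigma$ with $f_\sigma(s)\ge p_s\cdot x_s$ for all $s$. Hence $V(S)$ and a policy attaining it are computable by linear programming.*

*(c) For each $s$, one can efficiently compute a policy $\sigma_s$ with $f_{\sigma_s}(s')\ge v(s)$ for all $s'\ge s$. In particular, $v$ is nondecreasing.*

**Lemma 2.3 (Pricing instances).** *Fix $\mathcal P$ and values $0<v_1<\dots<v_T\le1$. Let $\Omega=\{0,1\}$, let $\Pr[\omega=1]=\eta:=v_1/2$ independently of the type, and let $u(\omega,s)=\omega-\eta/v_s$. Then $v(s)=v_s$ and*

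$$V(S)=\max_{z\ge0}\ z\cdot\mathcal P\{s\in S:v_s\ge z\}.$$

We call these *pricing instances* and refer to $z$ as a price.

## 3 Approximate Equilibrium Computation

We begin with the algorithm. We then construct instances on which its ratio cannot be substantially improved, and reuse them for the additive bound.

### 3.1 A Querying Policy for Arbitrary Partitions

Fix $b\ge2$. A query *splits* $S$ if it divides $S$ into at least two nonempty parts. Such a query is *balanced* if every part has at most $(1-1/b)|S|$ types. Otherwise it is *lopsided*: it has one *large* part, and its remaining *small* parts contain fewer than $|S|/b$ types in total.

> **Algorithm 1: computing $A(S,r)$ and a policy that earns it**
>
> 1. If $r=0$ or no query splits $S$, stop querying and return $V(S)$.
> 2. Among the lopsided queries, if there are any, let $Q^\circ$ maximize the sum of $A(D,r-1)$ over its small parts $D$.
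> 3. Among $Q^\circ$ and the balanced queries, select one that maximizes the sum of $A(D,r-1)$ over all its parts $D$. Return that sum.

**Theorem 3.1.** *Under Assumption 2.1, for every list of partition queries, Algorithm 1 has ratio $T^{1/\log b}$ and runs in time $N^{O(b\log T)}$.*

*Proof.* We show by induction on $r$ that $\mathrm{OPT}(S,r)\le\alpha A(S,r)$, where $\alpha=|S|^{1/\log b}$. In Step 1 the algorithm is optimal. Otherwise, since splitting never hurts, some optimal policy starts with a query $Q^*$ that splits $S$. If $Q^*$ is balanced, Step 3 considers it, and the claim follows by induction.

Suppose that $Q^*$ is lopsided, with small parts $D_i^*$. Let $Q^\circ$ have small parts $D_j$ and large part $L$. By monotonicity, the large part of $Q^*$ contributes at most $\mathrm{OPT}(S,r-1)$. Applying subadditivity to this term gives

$$\mathrm{OPT}(S,r)\le\sum_i\mathrm{OPT}(D_i^*,r-1)+\sum_j\mathrm{OPT}(D_j,r-1)+\mathrm{OPT}(L,r-1).$$

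On a small part, the inductive ratio is at most $(|S|/b)^{1/\log b}=\alpha/2$. By the choice of $Q^\circ$,

$$\begin{aligned}\mathrm{OPT}(S,r)&\le\frac\alpha2\sum_iA(D_i^*,r-1)+\frac\alpha2\sum_jA(D_j,r-1)+\alpha A(L,r-1)\\&\le\alpha\Big(\sum_jA(D_j,r-1)+A(L,r-1)\Big)\le\alpha A(S,r).\end{aligned}$$

For the running time, a call on $S$ makes at most $|\mathcal Q|T$ calls on sets of size at most $(1-1/b)|S|$. It makes at most one other call, on the proper subset $L$. A chain of these exceptional calls has length at most $T$. Thus a call on $S$ reduces, with polynomial work, to at most $|\mathcal Q|T^2$ calls on sets of size at most $(1-1/b)|S|$. This shrinkage can occur only $O(b\log T)$ times. ∎

### 3.2 Instances with Many Cells or Few

**A covering problem.** We use the following theorem of Petrank (1994). There are constants $B$ and $\gamma_0\in(0,1)$ for which this problem is NP-hard: given a three-dimensional matching instance with $q$ elements on each side, each in at most $B$ triples, distinguish whether it has a matching of size $q$ or all its matchings have size at most $(1-\gamma_0)q$.

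A subdivision gadget, of the kind used in geometric covering by Chan and Grant (2014), turns the triples into unions of two intervals.

**Lemma 3.2.** *There is a constant $\gamma\in(0,1)$ for which the following is NP-hard. The input is an ordered set $U$ of size $n=3k$ and a family $\mathcal S$ consisting of all singletons and some three-element sets, each a union of at most two intervals. The task is to distinguish two cases.*

- *YES: some $k$ members of $\mathcal S$ partition $U$.*
- *NO: any $k$ members cover at most $(1-\gamma)n$ elements.*

*Proof.* Start with a matching instance with $m\le Bq$ triples. For each triple $\{x,x',x''\}$, add six new consecutive elements $d_1,\dots,d_6$ and the five sets

$$\{x,d_1,d_2\},\quad\{x',d_3,d_4\},\quad\{x'',d_5,d_6\},\quad\{d_1,d_2,d_3\},\quad\{d_4,d_5,d_6\}.$$

Then $k=q+2m$. A perfect matching yields a partition: take the first three sets for each matched triple and the last two for each unmatched triple.

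A disjoint collection uses at most three sets from each gadget, and it uses three only by taking the first three. The gadgets where this happens form a matching. In the NO case there are therefore at most $2m+(1-\gamma_0)q=k-\gamma_0q$ pairwise disjoint three-element sets.

In any sequence of $k$ members, those that cover three new elements are pairwise disjoint, and the others cover at most two new elements each. The sequence thus covers at most $n-\gamma_0q$ elements. Take $\gamma=\gamma_0/(3+6B)$. ∎

From now on, fix

$$\beta=\gamma^2/10,\qquad\rho=1-\beta/2-3\beta^2\in(1/2,1).$$

**Lemma 3.3.** *In the NO case, take any sequence whose entries are members of $\mathcal S$ or empty sets. Let $\tau(x)$ be the first position that covers $x$, or $\infty$ if there is none. Then*

$$\frac1n\sum_{x\in U}e^{-\beta\tau(x)/k}\le\rho-\beta^2.$$

*Proof.* Let $x$ be uniform and put $Z=\min\{\tau(x)/k,1\}$. For $0\le z<1$ we have $\Pr[Z\le z]\le\min\{z,1-\gamma\}$. Hence

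$$\mathbb E Z\ge\int_0^1\max\{1-z,\gamma\}\,dz=\frac{1+\gamma^2}2=\frac12+5\beta.$$

Since $e^{-\beta\tau(x)/k}\le e^{-\beta Z}\le1-\beta Z+\beta^2/2$, the average is at most $1-\beta/2-4\beta^2$. ∎

**The construction.** Take positive integers $t,c$ with $n\ge15(t+c)/\beta^2$. A type is a pair $(w,j)$, consisting of a *word* $w\in U^t$ and a *class* $j\in\{1,\dots,c\}$. Thus $T=cn^t$. Order the types by class, and lexicographically within each class.

For a word $w$ of length $t-h$, the *cylinder* $[w]$ is the set of types, in all classes, whose word begins with $w$. We call $h$ its *height*. The list contains two kinds of yes/no queries:

- the *prefix query* $Q(w,X)=\bigcup_{x\in X}[wx]$, for each word $w$ of length less than $t$ and each $X\in\mathcal S$;
- the *type query* $\{s\}$, for each type $s$.

All are $2c$-interval queries. The budget is

$$K=\lfloor(1/2+2\beta)tk\rfloor.$$

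**Lemma 3.4.** *In the YES case, some querying policy places at least $(1-e^{-2\beta^2t})T$ types in singleton cells. In the NO case, every querying policy has at most $2Te^{-\beta^2t}$ cells.*

*Proof.* **The YES case.** Suppose the sender knows a prefix $w$. She asks $Q(w,X)$ for the $k$ sets $X$ of the partition, in a fixed order, until the answer is yes. Two more prefix queries, with singleton sets, determine the next letter. Once the word is known, $c-1$ type queries determine the class.

For a uniform type, this takes at most $J_1+\dots+J_t+2t+c-1$ queries, where the $J_i$ are independent and uniform on $\{1,\dots,k\}$. By Hoeffding's inequality,

$$\sum_iJ_i\le t(k+1)/2+\beta tk$$

with probability at least $1-e^{-2\beta^2t}$. Our bound on $n$ gives $5t/2+c\le\beta tk$. So on this event the procedure finishes within $K$ queries. On all other histories, stop it after $K$ queries.

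**The NO case.** Here we must also allow the sender to guess letters and skip ahead. Let $L(h,r)$ be the largest number of histories that a policy of depth at most $r$ generates on a cylinder of height $h$. We prove by induction on $h$ that

$$L(h,r)\le2c(\rho n)^he^{\beta r/k}\qquad(0\le r\le K).\tag2$$

For $h\le1$, this follows from $L(h,r)\le cn^h$.

Let $h\ge2$, and fix a cylinder $[w]$ of height $h$ and a policy. Remove all queries that are constant on $[w]$. A remaining query either has the form $Q(w,X)$, in which case we call it *shallow*, or is contained in a union of at most three cylinders of height $h-2$, in which case we call it *deep*.

Follow the path on which every answer is no. Let $\tau(x)$ be the position on this path of the first shallow query containing $[wx]$. The types in $[w]$ fall into three groups.

- Types that never answer yes generate at most one history.
- Types whose first yes is at a given deep query generate at most $3L(h-2,r)$ histories. There are at most $K$ such queries.
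- Types in $[wx]$ whose first yes is shallow all leave the path at position $\tau(x)$. They generate at most $L(h-1,r-\tau(x))$ histories.

The number of histories is therefore at most

$$1+3K\,L(h-2,r)+\sum_{x:\,\tau(x)<\infty}L(h-1,r-\tau(x)).$$

Divide by the right side of (2). Apply the induction hypothesis and Lemma 3.3, treating deep queries as empty sets. Since $1+3K\le tn$, the quotient is at most

$$\frac{1+3K}{(\rho n)^2}+\frac{\rho-\beta^2}{\rho}\le\frac{4t}n+1-\beta^2\le1.$$

This proves (2). Finally,

$$L(t,K)\le2T\exp\big(-t(\beta/2+3\beta^2)+t(\beta/2+2\beta^2)\big)=2Te^{-\beta^2t}.\qquad∎$$

### 3.3 The Optimal Approximation Ratio

Call an integer function $b(T)$ *regular* if it is nondecreasing, is computable in time polynomial in $T$, and satisfies

$$\log T\le b(T)\le T^{o(1)}\quad\text{and}\quad b(T^2)\le b(T)^2$$

for all large $T$. Examples are $\lceil\log T\rceil^C$, for an integer $C\ge1$, and $2^{\lceil\sqrt{\log T}\rceil}$.

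**Theorem 3.5.** *Consider pricing instances with 2-interval queries and $N=T^{O(1)}$.*

*(a) Every constant ratio is NP-hard to achieve.*

*(b) Assume ETH. There is an absolute constant $\kappa>0$ such that, for every regular $b=b(T)$, no algorithm achieves ratio $T^{\kappa/\log b}$ in time $N^{O(b\log T)}$. In particular, no quasi-polynomial-time algorithm achieves ratio $T^{o(1/\log\log T)}$.*

*Proof.* Use the construction with $c=1$. Set $v_s=2^{s-T}$, and take $\mathcal P(s)$ proportional to $2^{-s}$. Then $\theta=\mathcal P(s)v_s$ does not depend on $s$. Lemma 2.3 and a geometric sum give

$$\theta\le V(S)\le2\theta\qquad\text{for every nonempty }S.\tag3$$

So the sender's payoff counts cells, up to a factor of two. For large $t$, Lemma 3.4 gives $\mathrm{OPT}\ge\theta T/2$ in the YES case and $\mathrm{OPT}\le4\theta Te^{-\beta^2t}$ in the NO case. Any ratio below $e^{\beta^2t}/8$ distinguishes the two. The instance is built in time $T^{O(1)}$.

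For (a), take $t$ to be a large constant. Covering instances with bounded $n$ can be solved directly.

For (b), note that 3SAT reduces in polynomial time to the problem of Lemma 3.2. Under ETH there is therefore a $\delta\in(0,1)$ for which that problem has no $2^{O(n^{3\delta})}$-time algorithm. Set $\kappa=\delta\beta^2/2$.

For large $n$, let $t$ be the largest integer with $b(n^t)\le n^\delta$, and put $T=n^t$. We have $t\to\infty$ because $b(T)\le T^{o(1)}$. We also have $t\le\log T\le b(T)\le n^\delta$, so the construction applies. By maximality of $t$,

$$b(T)^2\ge b(T^2)\ge b(n^{t+1})>n^\delta.$$

Consequently, for large $n$,

$$T^{\kappa/\log b}\le2^{2\kappa t/\delta}=2^{\beta^2t}<e^{\beta^2t}/8.$$

The supposed algorithm would solve the covering problem in time $2^{O(b\log^2T)}\le2^{O(n^{3\delta})}$, a contradiction. For the last claim, take $b=\lceil\log T\rceil^C$ with $C$ large enough to cover the algorithm's running time. ∎

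### 3.4 The Optimal Additive Error

We now let the class determine the receiver's value, up to a small perturbation. The word then serves only to obstruct access to the class.

**Theorem 3.6.** *Under Assumption 2.1, a messaging policy computable in polynomial time earns at least $\mathrm{FULL}-1/e$ without any queries. For every fixed $\epsilon\in(0,1/e)$, achieving error $1/e-\epsilon$ is NP-hard, even on pricing instances with uniform $\mathcal P$ and $O(1/\epsilon)$-interval queries.*

*Proof.* By Lemma 2.2(c), the best policy $\sigma_s$ earns at least $R=\max_s v(s)\mathcal P\{s':s'\ge s\}$. Since $v$ is nondecreasing, $\mathcal P\{v>z\}\le R/z$ for $z>0$. Hence, with $0\ln(1/0)=0$,

$$\mathrm{FULL}\le\int_0^1\min\{1,R/z\}\,dz=R+R\ln(1/R)\le R+1/e.$$

For the lower bound, choose a rational $a\in(0,1)$ with $a\ln(1/a)\ge1/e-\epsilon/4$. Let $c=\lceil12/\epsilon\rceil$, and choose a constant $t$ with $3ce^{-\beta^2t}\le\epsilon/4$. Define nondecreasing class values

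$$g_j=\min\Big\{1,\frac{ac}{c-j+1}\Big\}.$$

For a uniform class $j$, every price $z$ satisfies $z\Pr[g_j\ge z]\le a$. Also,

$$\mathbb E g_j\ge\int_0^1\min\{1,a/z\}\,dz-\frac1c=a+a\ln\frac1a-\frac1c.$$

Use the construction with uniform $\mathcal P$. If the $s$-th type has class $j$, give it the value $v_s=(1-1/c)g_j+s/(cT)$. These values are strictly increasing, lie in $(0,1]$, and satisfy $|v_s-g_j|\le1/c$. In the YES case, Lemma 3.4 yields

$$\mathrm{OPT}\ge\mathrm{FULL}-e^{-2\beta^2t}\ge a+a\ln(1/a)-2/c-e^{-2\beta^2t}.$$

In the NO case, fix a querying policy. Call a word *exposed* if one of its $c$ types answers yes to a type query. That type is alone in its cell. By Lemma 3.4, the exposed words therefore have total probability at most $2ce^{-\beta^2t}$.

The $c$ types of an unexposed word have the same history, since they agree on prefix queries and answer no to every type query they meet. Thus, within any cell, the set $S$ of types with unexposed words contains all classes equally often. Since $v_s\le g_j+1/c$, Lemma 2.3 gives $V(S)\le(a+1/c)\mathcal P(S)$. By subadditivity,

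$$\mathrm{OPT}\le a+1/c+2ce^{-\beta^2t}.$$

The YES and NO bounds differ by at least $a\ln(1/a)-3/c-3ce^{-\beta^2t}>1/e-\epsilon$. ∎

**Remark 3.7.** For arbitrary yes/no queries, polynomial time does not suffice for ratio $T^{o(1)}$ under randomized Gap-ETH. The Littlestone dimension is the largest $d$ for which $d$ adaptive queries can produce $2^d$ cells. Manurangsi (2023, Theorem 3) shows under that hypothesis that no polynomial-time algorithm approximates it within $o(\log N)$.

Suppose ratio $2^h$ were achievable, with $h=o(\log T)$. Use the values and prior from (3), and try every budget up to $\log T$. Budget $d$ yields a tree with at least $2^{d-h-1}$ cells. Prune its empty branches, and let $j$ be the depth of the largest complete binary tree embedded in it. This number is computable bottom-up, and for any querying policy it is at most $d$. Pascal's recurrence bounds the number of cells by $\sum_{i\le j}\binom di$. So $j=\Omega(d)$ if $d\ge2h+2$. Otherwise $\min\{d,1\}$ is already an $O(h+1)$-approximation. Taking the largest of these estimates contradicts Manurangsi's theorem.

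## 4 Interval Queries

Suppose first that *every* part of every query is an interval, as with thresholds. Then the sender's knowledge is always an interval, and dynamic programming over the $O(T^2)$ intervals solves the problem, as in Harris et al. A 1-interval query differs in that the answer "no" leaves a hole. We show that this rules out exact optimization but still permits an additive approximation scheme.

### 4.1 Strong NP-Hardness

**Theorem 4.1.** *Given a list of 1-interval queries, it is NP-complete to decide whether some policy of depth $K$ identifies every type. Consequently, error below $T^{-2}$ is NP-hard to achieve on pricing instances with 1-interval queries, uniform $\mathcal P$ and $v_s=s/T$. Unless P = NP, there is no additive or multiplicative fully polynomial approximation scheme.*

*Proof.* The problem is in NP, since a useful tree has at most $T$ leaves.

We reduce from satisfiability of formulas in which each variable occurs twice positively and once negatively. To obtain this form from 3SAT, give each occurrence its own variable, join the copies of each original variable by a cycle of implications, and negate variables where necessary.

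Let the formula have $M$ clauses. Let $n_j$ be the number of literal occurrences in the first $j$ clauses, and set $K=n_M+1$. For each occurrence $o$ in clause $j$, create a *block* $X_o$ of consecutive types. It consists of one *core* type and $K-n_j$ *padding* types. For a variable with positive occurrences $o,o''$ and negative occurrence $o'$, add two *link* types $\ell,\ell'$ and arrange these types consecutively as

$$X_o,\quad\ell,\quad X_{o'},\quad\ell',\quad X_{o''}.$$

Let $X_o^+$ be $X_o$ together with its adjacent links. Finally, append two types $z_0,z_1$. The queries are all sets $X_o$ and $X_o^+$, the singleton of each padding type, and $\{z_1\}$. All are intervals.

**Part 1: the formula is satisfiable.** Choose one true occurrence in each clause. As long as the answers are no, go through the clauses in order. In each clause, ask $X_o^+$ for the unchosen occurrences, and then $X_o$ for the chosen one. Finish with $\{z_1\}$.

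The two blocks next to a link carry opposite literals, so at least one is unchosen. Hence only $z_0$ answers no throughout. A yes to $\{z_1\}$ identifies $z_1$.

A yes to the chosen block of clause $j$ comes at time $n_j$, and the $K-n_j$ padding queries then identify the type. A yes to an unchosen $X_o^+$ comes by time $n_j-1$, and we next ask $X_o$. If the answer is yes, the padding queries again suffice. Otherwise the type is a link. If there are two candidates, a query $X^+$ for one neighboring block separates them by time $n_j+1\le K$.

**Part 2: some policy identifies every type.** Type $z_0$ always answers no. Its path must include a query containing $z_1$ and a query containing each core. No query contains two of these $K$ types. The path therefore consists exactly of $\{z_1\}$ and, for each $o$, one of $X_o$ and $X_o^+$. Let $\tau_o$ be the time of this query.

The core of $X_o$ follows this path until time $\tau_o$. Only padding queries distinguish it from the padding types in its block, so it must meet all of them afterward. If $o$ lies in clause $j$, this forces $\tau_o\le n_j$.

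The $n_j$ occurrences in the first $j$ clauses thus occupy exactly the times $1,\dots,n_j$. In particular, time $n_j$ belongs to an occurrence in clause $j$. Choose that occurrence. After time $n_j$, its core meets only padding queries. A link whose first yes came at time $n_j$ would have the same history as this core, so there is no such link.

Each link must leave the path of $z_0$, and can do so only at the query for one of its two neighboring blocks. These blocks therefore cannot both be chosen. The chosen literals are consistent and satisfy every clause.

**Payoffs.** Take uniform $\mathcal P$ and $v_s=s/T$. Identifying every type earns $\mathrm{FULL}$. If a cell contains types $s<s'$, any price either excludes $s$ or falls short of $v_{s'}$ by at least $1/T$. Either way, the sender loses at least $T^{-2}$. Since $\mathrm{OPT}\le1$, this gap excludes both kinds of fully polynomial scheme. ∎

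### 4.2 An Additive Approximation Scheme

We first restrict the sender to a short list of messaging policies. The proof of the next lemma is in Appendix A. Throughout, $1/\epsilon\ge2$ is an integer.

**Lemma 4.2.** *Under Assumption 2.1, one can compute in time $(N/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}$ a list $\Lambda$ of messaging policies with the following property. For every $\sigma$, some $\sigma'\in\Lambda$ satisfies $f_{\sigma'}(s)\ge f_\sigma(s)-3\epsilon$ for all $s$.*

**Theorem 4.3.** *Under Assumption 2.1, for every list of 1-interval queries and any number of states, error $4\epsilon$ is achievable in time $(N/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}$.*

*Proof.* We may assume $K\le T$. Group the types into *buckets* according to $\lfloor v(s)/\epsilon\rfloor$. By Lemma 2.2(c), the buckets are at most $1/\epsilon+1$ intervals. A sender who knows the bucket can target its lowest type and obtain at least $v(s)-\epsilon$ from every type $s$ in it.

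Call a query *short* if it lies inside one bucket, and *long* otherwise. A long query meets each bucket in a prefix or a suffix, possibly empty. Hence, after any sequence of long queries, the consistent types meet every bucket in an interval. Call such a set a *box*. There are $T^{O(1/\epsilon)}$ boxes.

**The algorithm.** For a box $S$ and a budget $r$, define

$$F(S,r)=\max_{\sigma\in\Lambda}\ \max_J\ \Big(\sum_{s\in S\cap J}\mathcal P(s)v(s)+\sum_{s\in S\setminus J}\mathcal P(s)f_\sigma(s)\Big),$$

where $J$ ranges over unions of at most $r$ short queries.

For fixed $\sigma$, this is maximum coverage by intervals, with nonnegative weights $\mathcal P(s)(v(s)-f_\sigma(s))$ on $S$. It is solvable in polynomial time. Discard intervals contained in others and sort the rest. The gain from each selected interval then depends only on the previously selected one, so dynamic programming applies.

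Now put $G(S,0)=F(S,0)$, and compute over all boxes

$$G(S,r)=\max\Big\{F(S,r),\ \max_{I\text{ long}}\big[G(S\cap I,r-1)+G(S\setminus I,r-1)\big]\Big\}.$$

The resulting policy asks long queries until it selects a term $F(S,r)$, and then asks the corresponding short queries. A yes reveals the bucket, and the sender targets it. If all answers are no, she uses $\sigma$. Her payoff is at least $G(\mathcal T,K)-\epsilon$.

**Comparison with the optimum.** Write an optimal policy as a binary tree with a messaging policy at each leaf, filling in unreachable leaves arbitrarily. Form a new tree by skipping each short query and moving directly to its "no" child. At each leaf of the new tree, let $J$ be the union of the short queries skipped on the way. They fit within the remaining budget.

A type that reaches this leaf and lies outside $J$ reaches the same leaf in the original tree. A type in $J$ is credited with $v(s)$, which is at least its original contribution. Replacing each leaf's messaging policy by one from $\Lambda$ therefore shows that $G(\mathcal T,K)\ge\mathrm{OPT}-3\epsilon$. ∎

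The proof relies on the fact that a yes to a short query nearly determines the receiver's value. With two intervals, no approximation scheme is possible.

**Proposition 4.4.** *Some constant error is NP-hard to achieve on pricing instances with 2-interval queries.*

*Proof.* Take an instance from Lemma 3.2. The types are the elements of $U$, preceded by one extra type $z_0$. Type $z_0$ has probability $1/2$ and value $1/2$. The elements of $U$ have probability $1/(2n)$ each, and increasing values in $[3/4,1]$. The queries are the members of $\mathcal S$, and $K=k+2$.

In the YES case every type can be identified, so $\mathrm{OPT}=\mathrm{FULL}$. In the NO case, the cell of $z_0$ contains at least $\gamma n-6$ elements of $U$. In that cell, a price above $1/2$ loses $1/4$ on $z_0$. Any other price loses at least $(\gamma n-6)/(8n)$ on those elements. For large $n$, it follows that $\mathrm{OPT}\le\mathrm{FULL}-\gamma/10$. ∎

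## 5 Conclusions and Future Research

When the allowed queries are part of the input, the efficient algorithm for simulation queries extends only a short way. Unless P = NP, questions about one interval permit an additive PTAS but no fully polynomial scheme. Under ETH, questions about two intervals are as hard to approximate multiplicatively in quasi-polynomial time as arbitrary partitions, up to a constant in the exponent. For general yes/no questions, ignoring the oracle gives the best constant additive guarantee available in polynomial time, unless P = NP.

Several questions remain. We do not know the best multiplicative ratio for 1-interval queries, or the best additive error for $d$-interval queries with fixed $d\ge2$. Theorem 3.6 shows only that the latter tends to $1/e$ as $d$ grows. Our reductions also choose which intervals may be queried, so they do not settle exact optimization when every interval is available.

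## A Technical Appendix

We identify a message with its vector of sending probabilities, one for each state.

**Proof of Lemma 2.2.** Suppose $g:\Omega\to\mathbb R$ is nonpositive on an initial segment of $\Omega$ and nonnegative on the rest. For $s\le s'$, affiliation gives

$$p_s\cdot g\ge0\quad\Longrightarrow\quad p_{s'}\cdot g\ge0.\tag4$$

Indeed, let $\lambda>0$ be the ratio $p_{s'}/p_s$ at a state adjacent to the boundary between the two segments. Then $p_{s'}(\omega)g(\omega)\ge\lambda p_s(\omega)g(\omega)$ for every $\omega$.

(a) For a message $y$, apply (4) to $g(\omega)=y(\omega)u(\omega,s)$, and use $u(\omega,s')\ge u(\omega,s)$.

(b) Given $\sigma$, let $y_s$ be the sum of the messages whose lowest accepting type is $s$. These vectors satisfy (1), and (a) gives $f_\sigma(s)=p_s\cdot x_s$. Conversely, given a solution, use $y_1,\dots,y_T$ as messages and put the remaining probability on one further message. By (a), type $s$ accepts $y_1,\dots,y_s$.

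(c) Take a policy attaining $v(s)$, and merge the messages that $s$ accepts into one message $x$. Replace $x$ by the vector $x'$ with $p_s\cdot x'=v(s)$ that is $1$ above some state and $0$ below it. This moves probability to higher states, so $s$ still accepts. By (a), all higher types accept as well. Applying (4) to $g=x'-v(s)$ gives $p_{s'}\cdot x'\ge v(s)$. ∎

**Proof of Lemma 2.3.** Suppose message $m$ has probability $\lambda_m$ in state $1$ and overall probability $\mu_m>0$. Type $s$ accepts it exactly when $\mu_m\le\lambda_mv_s$. Messages with $\lambda_m=0$ are rejected by everyone. For the others, put $z_m=\mu_m/\lambda_m$. The payoff from $S$ is

$$\sum_m\lambda_m\,z_m\,\mathcal P\{s\in S:v_s\ge z_m\}.$$

Since $\sum_m\lambda_m=1$, this is at most the claimed maximum. That maximum is attained at some price $z=v_j\in[\eta,1]$. The sender obtains it with a message that has $\lambda_m=1$ and $\mu_m=v_j$. ∎

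**Proof of Lemma 4.2.** Call $\varphi:\mathcal T\to\{0,\epsilon,2\epsilon,\dots,1\}$ *simple* if $\mathcal T$ can be divided into at most $3+(1+6\ln(1/\epsilon))/\epsilon$ intervals on which $\varphi$ is constant. Enumerate the simple functions. For each, use (1) to find a policy with $f_{\sigma'}\ge\varphi$, if one exists, and add it to $\Lambda$. This takes the stated time.

Fix $\sigma$, write $f=f_\sigma$, and take $y_s,x_s$ from Lemma 2.2(b). It suffices to find a simple $\varphi\ge f-3\epsilon$ and a policy $\tilde\sigma$ with $f_{\tilde\sigma}\ge\varphi$. If $f<2\epsilon$ everywhere, take $\varphi=0$. Otherwise, let $i$ be the first type with $f(i)\ge2\epsilon$.

Choose an upper set $H$ of states with $p_i(H)=\epsilon^2$. If necessary, split one state into two copies, in the same proportion for all types. This preserves Assumption 2.1. It also preserves the attainable functions $f_\sigma$, since the sender can perform the split with a private coin. By (4), $h_s:=p_s(H)$ is nondecreasing in $s$. Let $j>i$ be the first type with $h_j>1-\epsilon$, or put $j=T+1$ if there is none.

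*Step 1: serving the high types.* Define

$$\tilde y_i=x_i+(1-x_{j-1})\mathbf 1_H-\zeta\,x_i\mathbf 1_{H^c},$$

where products are pointwise and $\zeta$ makes the added and removed terms have equal probability under $p_i$. Then $0\le\zeta\le\epsilon^2/(2\epsilon-\epsilon^2)\le\epsilon$. Keep $\tilde y_s=y_s$ for $i<s<j$, and set all other $\tilde y_s$ to zero.

Type $i$ accepts $x_i$, and the modification moves probability to higher states, so he accepts $\tilde y_i$. The new vectors sum to at most $1$ everywhere and to exactly $1$ on $H$. They therefore satisfy (1), and give a policy $\tilde\sigma$ with

$$f_{\tilde\sigma}(s)\ge f(s)-\epsilon\quad(i\le s<j),\qquad f_{\tilde\sigma}(s)\ge1-\epsilon\quad(s\ge j).$$

*Step 2: bounding the variation of $f$.* Let $i\le s\le j-2$. Since $x_{s+1}\ge x_s$,

$$f(s)-f(s+1)\le d_s:=\sum_\omega\big(p_s(\omega)-p_{s+1}(\omega)\big)^+.$$

The ratio $\ell=p_{s+1}/p_s$ is nondecreasing, so either $\ell\le1$ on $H^c$ or $\ell\ge1$ on $H$. In the first case, because $(1-\ell)^+$ is nonincreasing,

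$$d_s=\mathbb E_{p_s}(1-\ell)^+\le\mathbb E_{p_s}[1-\ell\mid H^c]=1-\frac{1-h_{s+1}}{1-h_s}\le\ln\frac{1-h_s}{1-h_{s+1}}.$$

In the second case, because $(1-1/\ell)^+$ is nondecreasing,

$$d_s=\mathbb E_{p_{s+1}}(1-1/\ell)^+\le\mathbb E_{p_{s+1}}[1-1/\ell\mid H]=1-\frac{h_s}{h_{s+1}}\le\ln\frac{h_{s+1}}{h_s}.$$

Both logarithms are nonnegative, and their sums telescope. Since $\epsilon^2\le h_s\le1-\epsilon$ for $i\le s<j$, we obtain $\sum_s d_s\le3\ln(1/\epsilon)$. As $f$ takes values in $[0,1]$, its total variation on $\{i,\dots,j-1\}$ is at most $1+6\ln(1/\epsilon)$.

*Step 3: rounding.* Scan this range from left to right, starting a new interval whenever the values of $f$ on the current one would differ by more than $\epsilon$. This produces at most $1+(1+6\ln(1/\epsilon))/\epsilon$ intervals. On each, let $\varphi$ be $\max\{0,\min f-\epsilon\}$, rounded down to a multiple of $\epsilon$. Put $\varphi=0$ below $i$, and $\varphi=1-\epsilon$ from $j$ onward. Then $\varphi$ is simple and $f-3\epsilon\le\varphi\le f_{\tilde\sigma}$. ∎
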